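# METHOD OF «CLEFT-OVERSTEP» BY REFLECTED DIRECTION: THE OPTIMAL ORDER OF CONVERGENCE FOR CONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper deals with the problem

$$\text{minimize } J(u),\qquad u\in E^n,$$

where $J$ has an $L$-Lipschitz gradient and a bounded initial level set.

Nguyen Van Manh and Bui Minh Tri [1] solve it by a method with three features:

- the directions obey a two-term recurrence;
- they stay within a fixed angle of the antigradient;
- every step decreases $J$ and oversteps the minimum on its line.

Their main result, Theorem 2 of [1], is an error $O(1/k)$ for convex $J$. For $\mu$-strongly convex $J$ it gives a ratio $1-c/\kappa$, where $\kappa=L/\mu$.

We keep all three features, with an arbitrarily small fixed angle, and change the coefficient of the recurrence and the length of the overstep. The results are as follows.

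- For convex $J$ with Lipschitz Hessian the error is $O(1/k^2)$, and with a $\nu$-Hölder Hessian it is $O(1/k^{1+\nu})$. No constant of the problem has to be known.
- For strongly convex $J$ of class $C^2$ near the minimum point, the asymptotic ratio is $1-c/\sqrt\kappa$ when one parameter is chosen from $\kappa$.
- For nonconvex $J$ with Lipschitz Hessian and a suitable parameter, an average of iterates has gradient norm at most $\varepsilon$ after $O(\varepsilon^{-7/4})$ steps.

The orders $1/k^2$ and $\sqrt\kappa$ are the best possible among bounds independent of $n$ (§5). The gain in order uses the regularity of the Hessian. Without it we prove only the orders of [1].

Nesterov's method [2] and the hybrid conjugate gradient method [3] reach $O(1/k^2)$ with no condition on the Hessian, but they lie outside the above class. For descent methods with a bounded angle the standard estimate is $O(1/k)$; see, for example, [4].

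If descent is not required, steps along the antigradient give the exponents $1.271$ [5] and $1.275$ [6], and about $1.36$ with randomization [7]. Randomized two-term recurrences give $3/2$ [8]. These results also need no Hessian.

The closest earlier work is [9]. It shows that the heavy-ball method halves the error of a strongly convex function with Lipschitz Hessian in $O(\kappa^{3/4})$ steps, the other constants being fixed. The order $\varepsilon^{-7/4}$ is known for restarted momentum methods [10, 11]. None of [9–11] imposes descent or an angle bound. We know of no earlier descent method with a bounded angle, and with all evaluations on its search lines, that attains $O(1/k^2)$ on convex functions with Lipschitz Hessian.

Several ingredients are borrowed. Reflection in a level surface is used in sampling [12]. On a quadratic function it preserves the slope; this is Joachimsthal's integral of the billiard in an ellipsoid [13]. When the slope is preserved, our coefficient equals that of Dai and Yuan [14]. The trapezoidal inequality (7) and the averaging of gradients in §4.6 follow [11], and the damping of order $1/k$ follows [15]. Our potential contains the classical virial of mechanics.

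## 1. DESCRIPTION OF THE ALGORITHM

Put $M(x)=\{u\mid J(u)\le J(x)\}$. Throughout, $J'$ is $L$-Lipschitz on $E^n$ and $M(u^0)$ is bounded. Fix a minimum point $u^*$ and write

$$J^*=J(u^*),\qquad D=\max_{u\in M(u^0)}\|u-u^*\|,$$

$$g^k=J'(u^k),\qquad \Delta_k=J(u^k)-J^*,\qquad \delta_k=\Delta_k-\Delta_{k+1}.$$

We use the standard bounds $\|g^k\|^2\le 2L\Delta_k$ and $\Delta_0\le LD^2/2$. The method stops at a critical point, so we assume $g^k\ne0$ for all $k$.

The parameters are an angle $\theta\in(0,\pi/4]$ and numbers $\eta_k\in(0,1/4]$. Put $B=\cot(\theta/2)$, so that $B>1$. The iteration is

$$u^{k+1}=u^k+\alpha_kS^k, \tag{1}$$

$$S^0=-g^0,\qquad S^k=-g^k+\beta_kS^{k-1}, \tag{2}$$

$$\beta_k=\begin{cases}0,&k\in I_1,\\[1mm] \dfrac{\|g^k\|^2}{2\langle g^k,S^{k-1}\rangle},&k\in I_2.\end{cases} \tag{3}$$

**The step length.** Let

$$v^k=S^k/\|S^k\|,\qquad \varphi(t)=J(u^k+tv^k),\qquad p_k=-\varphi'(0),$$

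$$a(t)=\frac{\varphi(0)-\varphi(t)}{t},\qquad m(t)=\max\Big\{2\eta_kp_k,\ \frac{p_k-\varphi'(t)}4\Big\}.$$

Find any $t_k>0$ such that

$$m(t_k)\le a(t_k)\le\tfrac43\,m(t_k), \tag{4}$$

and put $q_k=\varphi'(t_k)$. If $q_k>0$, take $u^{k+1}=u^k+t_kv^k$. Otherwise take $u^{k+1}=u^k+sv^k$, with any $s>t_k$ such that

$$\varphi'(s)>0,\qquad \varphi(0)-\varphi(s)\ge\tfrac12\big(\varphi(0)-\varphi(t_k)\big). \tag{5}$$

**The index sets.** An index $k\ge1$ belongs to $I_2$ if

$$q_{k-1}>0\quad\text{and}\quad \langle g^k,v^{k-1}\rangle\ge\|g^k\|\cos\theta. \tag{6}$$

All other indices belong to $I_1$.

For quadratic $J$ we have $p_k-\varphi'(t)=2a(t)$, so (4) reads $2\eta_kp_k\le a(t_k)\le\frac83\eta_kp_k$. For small $\eta_k$ the step therefore crosses the cleft and climbs almost to its initial height. The second term of $m$ shortens the step when the opposite wall is too flat. We call

$$b_k=\max\{p_k-q_k,\,0\}$$

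the *loss of slope*.

## 2. THE BASIC LEMMAS

Two conditions will be used. The first, with $H\ge0$ and $\nu\in[0,1]$, is

$$\big|2(J(y)-J(x))-\langle J'(x)+J'(y),y-x\rangle\big|\le\tfrac H4\|y-x\|^{2+\nu}. \tag{7}$$

It holds on any convex set where $\|J''(x)-J''(y)\|\le H\|x-y\|^\nu$. It also holds everywhere with $\nu=0$ and $H=2L$. Both facts follow by restricting $J$ to a line and using

$$2(\varphi(t)-\varphi(0))-t(\varphi'(0)+\varphi'(t))=\int_0^{t/2}(t-2s)\big(\varphi''(s)-\varphi''(t-s)\big)\,ds .$$

The second condition is star-convexity, which every convex function satisfies:

$$\langle J'(u),u-u^*\rangle\ge J(u)-J^*,\qquad u\in M(u^0). \tag{8}$$

**LEMMA 1.** *For every $k$,*

$$p_k\ge\|g^k\|\cos\theta,\qquad \tfrac12\|g^k\|\le\|S^k\|\le\|g^k\|,\qquad p_{k+1}\ge q_k\ge p_k-b_k. \tag{9}$$

*In particular, the angle between $S^k$ and $-g^k$ is at most $\theta$. If $k\in I_2$, then*

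$$v^k=v^{k-1}-\frac{2q_{k-1}}{\|g^k\|^2}\,g^k,\qquad p_k=q_{k-1}. \tag{10}$$

**LEMMA 2.** *The step exists. Starting from the trial value $p_k/\hat L$, where $\hat L>0$ is arbitrary, it can be found with*

$$O\Big(\log\frac{LD}{\eta_kp_k}+\Big|\log\frac{\hat L}L\Big|\Big)$$

*evaluations of $\varphi$ and $\varphi'$. Every admissible step satisfies $\langle g^{k+1},S^k\rangle>0$ and*

$$\delta_k\ge\tfrac12a(t_k)t_k\ge\eta_kp_kt_k\ge\frac{2\eta_kp_k^2}{5L}. \tag{11}$$

*If $J$ is convex, then also $J(u^{k+1})\le J(u^k+\sigma S^k)$ for $0<\sigma\le\eta_k/(4L)$.*

Thus for convex $J$ both parts of the «cleft-overstep» condition of [1] hold, with a comparison step proportional to $\eta_k$.

**LEMMA 3.** *If (7) holds on $M(u^k)$, then for every $\rho>0$*

$$b_k\le\max\Big\{8\eta_kp_k,\ \frac{8\delta_k}\rho,\ \frac34H\rho^{1+\nu}\Big\}. \tag{12}$$

**LEMMA 4.** *If $\|z\|\le d$ and $\langle g^{k+1},z\rangle\ge0$, then*

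$$p_{k+1}\big(Bd-\langle v^{k+1},z\rangle\big)\ge\max\{q_k,0\}\big(Bd-\langle v^k,z\rangle\big)+\langle g^{k+1},z\rangle. \tag{13}$$

**LEMMA 5.** *Assume (8). Suppose that, for some $l$, the set $M(u^l)$ lies within distance $d$ of $u^*$ and (7) holds on it. Put*

$$R=Bd,\qquad \Phi_k=p_k\big(R-\langle v^k,u^k-u^*\rangle\big).$$

*Then for $k\ge l$ we have $0\le\Phi_k\le2R\sqrt{2L\Delta_k}$, and for every $T\ge1/\eta_k$*

$$\Delta_{k+1}\le\Phi_{k+1}-\Phi_k+2T\delta_k+\frac{160LR^2\eta_k}{T}+\frac{384HR^{2+\nu}}{T^{1+\nu}}. \tag{14}$$

## 3. CONVERGENCE AND THE RATE OF CONVERGENCE

In this section $\{u^k\}$ is any sequence constructed by (1)–(6) under the assumptions of §1.

**THEOREM 1.** *(a) The values $J(u^k)$ decrease strictly. If $\sum\eta_k=\infty$, some cluster point of $\{u^k\}$ is critical. If $\inf\eta_k>0$, every cluster point is critical.*

*(b) Suppose that $J''$ is $H$-Lipschitz, $H>0$, on the convex hull of $M(u^0)$. Let $0<\varepsilon\le L^2/H$ and $\eta_k\equiv\frac14(H\varepsilon/L^2)^{1/4}$. If*

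$$N>6000B^2\,\frac{\Delta_0L^{1/2}H^{1/4}}{\varepsilon^{7/4}}+23B\,\frac{\sqrt{L\Delta_0}}\varepsilon, \tag{15}$$

*then some convex combination $\bar u$ of $u^0,\dots,u^N$ satisfies $\|J'(\bar u)\|\le\varepsilon$. It can be computed from these points and their gradients.*

**THEOREM 2.** *Suppose that $J$ is convex, or only satisfies (8), and that (7) holds on $M(u^0)$. Take $\eta_k=6/(k+24)$ and put $R=BD$. Then for all $k\ge0$*

$$J(u^k)-J^*\le10^5\left(\frac{LR^2}{(k+24)^2}+\frac{HR^{2+\nu}}{(k+24)^{1+\nu}}\right). \tag{16}$$

*In particular, if $J$ is convex and $J''$ is $H$-Lipschitz on $M(u^0)$, then*

$$J(u^k)-J^*\le\frac{10^5(L+HR)R^2}{(k+24)^2}.$$

*If $\nu=1$ and the minimum point is unique, then moreover $J(u^k)-J^*=o(1/k^2)$.*

Here the rules (1)–(6) involve none of $L,H,\nu,D$. The same sequence therefore satisfies (16) for all admissible pairs $(\nu,H)$. The pair $(0,2L)$ gives the order $1/k$ of [1].

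**THEOREM 3.** *Suppose that $J$ is $\mu$-strongly convex, or only satisfies (8) and $J(u)-J^*\ge\frac\mu2\|u-u^*\|^2$ on $M(u^0)$. Let $\eta_k\equiv\eta$, and put*

$$\kappa=L/\mu,\qquad T_0=\max\{1/\eta,\ 2560B^2\kappa\eta\}.$$

*The choice $\eta=1/(50B\sqrt\kappa)$ gives $10T_0=512B\sqrt\kappa$. The estimate*

$$\frac\mu2\|u^k-u^*\|^2\le J(u^k)-J^*\le2\Delta_0\cdot2^{-(k-k_0)/(10T_*)},\qquad k\ge0, \tag{17}$$

*holds in each of the following cases.*

*(a) With no further assumption, it holds with $T_*=T_0+12288B^2\kappa$ and $k_0=0$.*

*(b) If $J$ is of class $C^2$ near $u^*$, it holds with $T_*=T_0$ and some finite $k_0$.*

*(c) If (7) holds on $M(u^0)$ with $\nu>0$, it holds with $T_*=T_0$ and $k_0=70T_1/\nu$, where*

$$T_1=\left(\frac{6144B^{2+\nu}H}{\mu}\Big(\frac{2\Delta_0}\mu\Big)^{\nu/2}\right)^{1/(1+\nu)}.$$

For a Lipschitz Hessian, a fixed angle and the above choice of $\eta$, an error $\varepsilon\le\Delta_0/2$ is therefore reached in

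$$O\Big(\sqrt\kappa\,\log\frac{\Delta_0}{\varepsilon}+\Big(\frac{H^2\Delta_0}{\mu^3}\Big)^{1/4}\Big)$$

steps.

## 4. PROOF OF THE LEMMAS AND THEOREMS

### 4.1 Proof of Lemma 1

If $k\in I_1$, then $S^k=-g^k$ and $p_k=\|g^k\|$. For $k\ge1$ this is at least $q_{k-1}$, since either $q_{k-1}\le0$ or $q_{k-1}=\langle g^k,v^{k-1}\rangle$.

If $k\in I_2$, then $q_{k-1}=\langle g^k,v^{k-1}\rangle$ and $\beta_k>0$. By (2) and (3),

$$S^k=\beta_k\Big(S^{k-1}-\frac{2\langle g^k,S^{k-1}\rangle}{\|g^k\|^2}g^k\Big).$$

The bracket is a reflection of $S^{k-1}$ and so has the same norm. This proves (10) and gives $\|S^k\|=\|g^k\|^2/(2q_{k-1})$. By (6),

$$\|g^k\|/\sqrt2\le\|g^k\|\cos\theta\le q_{k-1}\le\|g^k\|,$$

and (9) follows.

### 4.2 Proof of Lemma 2

We omit the index $k$. Since $a(t)=-\int_0^1\varphi'(st)\,ds$, the function $a$ is $(L/2)$-Lipschitz, with $a(0)=p$. The function $m$ is $(L/4)$-Lipschitz, with $m(0)=p/2$.

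*The search for (4).* Call $t$ *short* if $a(t)>\frac43m(t)$, and *long* if $a(t)<m(t)$. The point $0$ is short. Every $t>2D$ is long, because then $a(t)<0$.

Double the trial value until it is long. Then bisect between $0$ and this value, keeping one short and one long endpoint. The difference $a-m$ exceeds $2\eta p/3$ at the short endpoint and is negative at the long one. The endpoints are therefore always more than $8\eta p/(9L)$ apart. Hence a point satisfying (4) is met within the stated number of trials.

Any such point $t$ satisfies

$$p-\frac{Lt}2\le a(t)\le\frac43\Big(\frac p2+\frac{Lt}4\Big),$$

so $t\ge2p/(5L)$.

*The search for (5).* Suppose $\varphi'(t)\le0$. Then $a(t)\ge m(t)\ge p/4$, and so $A:=\varphi(0)-\varphi(t)\ge p^2/(10L)$. By doubling, find $\bar s\in(t,4D]$ with $\varphi(\bar s)>\varphi(0)$. Put

$$\chi(s)=\varphi(s)-\varphi(t)-\frac{A}{2\bar s}(s-t).$$

Then $\chi(t)=0<\chi(\bar s)$. Any $s\in(t,\bar s)$ with $\chi(s)\le0$ and $\varphi'(s)>0$ satisfies (5).

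Bisect $[t,\bar s]$ until such a point is met, keeping $\chi\le0$ and $\varphi'\le0$ at the left endpoint and $\chi>0$ at the right one. The length $h$ of the interval satisfies $0<-Ah/(2\bar s)+Lh^2/2$. Thus $h>p^2/(40L^2D)$, and the bisection ends after $O(1+\log(LD/p))$ trials.

*The remaining assertions.* In both cases $\langle g^{k+1},S^k\rangle>0$ and $\delta\ge a(t)t/2$. Together with $a(t)\ge2\eta p$ and the lower bound on $t$, this gives (11).

Finally, (9) gives $\|S\|\le\sqrt2\,p$. So for convex $J$ and $\sigma\le\eta/(4L)$,

$$J(u)-J(u+\sigma S)\le\sigma p\|S\|\le\frac{\sqrt2\,\eta p^2}{4L}\le\delta .$$

### 4.3 Proof of Lemma 3

Suppose $b_k>8\eta_kp_k$, and write $t=t_k$, $a=a(t_k)$. Then $m(t)=b_k/4$, so (4) becomes

$$3a\le b_k\le4a .$$

If $t>\rho$, then (11) gives $b_k\le4a\le8\delta_k/\rho$.

If $t\le\rho$, apply (7) to $u^k$ and $u^k+tv^k$, which both lie in $M(u^k)$. We get

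$$\frac{b_k}3\le b_k-2a=\frac{2(\varphi(t)-\varphi(0))-t(\varphi'(0)+\varphi'(t))}{t}\le\frac H4\rho^{1+\nu}.$$

This proves (12).

### 4.4 Proof of Lemma 4

Write $g=g^{k+1}$. If $k+1\in I_2$, then by (10) the left side of (13) equals

$$q_k\big(Bd-\langle v^k,z\rangle\big)+\frac{2q_k^2}{\|g\|^2}\langle g,z\rangle .$$

Since $2q_k^2/\|g\|^2\ge2\cos^2\theta\ge1$, (13) holds.

If $k+1\in I_1$, the left side equals $Bd\|g\|+\langle g,z\rangle$. This settles the case $q_k\le0$.

It remains to treat $k+1\in I_1$ with $q_k>0$. Then $q_k=\|g\|\cos\psi$, where the angle $\psi$ between $v^k$ and $g$ lies in $(\theta,\pi/2)$. Split $v^k$ into its components along $g$ and orthogonal to $g$. Since $\langle g,z\rangle\ge0$,

$$-\langle v^k,z\rangle\le d\sin\psi=d\cot(\psi/2)(1-\cos\psi)\le Bd(1-\cos\psi).$$

Therefore

$$q_k\big(Bd-\langle v^k,z\rangle\big)\le Bd\|g\|\cos\psi\,(2-\cos\psi)\le Bd\|g\|,$$

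and (13) follows.

### 4.5 Proof of Lemma 5

The bounds on $\Phi_k$ follow from $d\le R$ and $p_k\le\sqrt{2L\Delta_k}$.

Put $y=u^k+t_kv^k$ and $X=R-\langle v^k,y-u^*\rangle$. Since $y\in M(u^k)$, we have $0\le X\le2R$. Lemma 4 with $z=u^{k+1}-u^*$, together with (8), gives

$$\Phi_{k+1}\ge q_kX+\Delta_{k+1}.$$

Indeed, $y=u^{k+1}$ when $q_k>0$, and $q_kX\le0$ otherwise. Moreover,

$$q_kX\ge p_kX-2Rb_k=\Phi_k-p_kt_k-2Rb_k .$$

Hence

$$\Delta_{k+1}\le\Phi_{k+1}-\Phi_k+p_kt_k+2Rb_k. \tag{18}$$

By (11), $p_kt_k\le\delta_k/\eta_k\le T\delta_k$. Lemma 3 with $\rho=16R/T$ gives

$$2Rb_k\le\max\Big\{16R\eta_kp_k,\ T\delta_k,\ \frac{384HR^{2+\nu}}{T^{1+\nu}}\Big\}.$$

By the arithmetic–geometric mean inequality and (11),

$$16R\eta_kp_k\le\frac{2T\eta_kp_k^2}{5L}+\frac{160LR^2\eta_k}T\le T\delta_k+\frac{160LR^2\eta_k}T .$$

Substituting these bounds in (18) proves (14).

### 4.6 Proof of Theorem 1

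(a) By (11), $\delta_k>0$ and

$$\sum_k\eta_kp_k^2\le\tfrac52L\Delta_0. \tag{19}$$

Since $\|g^k\|^2\le2p_k^2$ and $M(u^0)$ is compact, the assertions follow.

(b) Put $r=\sqrt{\varepsilon/H}$. Divide $0,\dots,N$ into consecutive blocks. A block beginning at $i$ continues as long as the iterates stay within distance $r$ of $u^i$.

Let $\lambda_k$ be convex weights on one block, and $\bar u=\sum\lambda_ku^k$. Expanding $J'$ at $\bar u$ gives

$$\Big\|J'(\bar u)-\sum\lambda_kg^k\Big\|\le\frac H2\sum\lambda_k\|u^k-\bar u\|^2\le\frac{Hr^2}2=\frac\varepsilon2 .$$

It therefore suffices that, for some block, the shortest vector in the convex hull of its gradients has norm at most $\varepsilon/2$. Suppose that no block has this property.

*Estimate of one block.* For a block $[i,j]$, let $w$ be the unit vector along that shortest vector. Then $\langle g^k,w\rangle\ge\varepsilon/2$ on the block. Put $\Psi_k=p_k(B-\langle v^k,w\rangle)$. Lemma 4 with $z=w$ and $d=1$ gives

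$$\Psi_i\ge\frac\varepsilon2,\qquad \Psi_{k+1}\ge\Psi_k-2Bb_k+\frac\varepsilon2\quad(i\le k<j).$$

For $i=0$ the first inequality follows directly from $S^0=-g^0$. Since $\Psi_j\le2Bp_j$,

$$(j-i+1)\frac\varepsilon2\le2B\Big(p_j+\sum_{k=i}^{j-1}b_k\Big). \tag{20}$$

*Estimate of $p_j$.* For the last two blocks we use $p_j\le\sqrt{2L\Delta_0}$. For any other block, let $[j+1,j']$ be the next one, and put $P=p_j-\sum_{k=j}^{j'}b_k$. By (9), $p_k\ge P$ and $q_k\ge P$ for $j\le k\le j'$.

If $P>0$, all these steps have length $t_k$, and so

$$\sum_{k=j+1}^{j'}t_k\ge\|u^{j'+1}-u^{j+1}\|>r.$$

By (11) we obtain the following bound, which is trivial when $P\le0$:

$$p_j\le\sum_{k=j}^{j'}b_k+\frac1{\eta r}\sum_{k=j+1}^{j'}\delta_k. \tag{21}$$

*Summation.* Insert (21) in (20) and add over the blocks. Each $b_k$ occurs at most twice. Hence

$$N\varepsilon\le8B\sum_{k<N}b_k+\frac{4B\Delta_0}{\eta r}+8B\sqrt{2L\Delta_0}.$$

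Lemma 3 with $\rho^2=\varepsilon/(24BH)$ gives

$$8Bb_k\le64B\eta p_k+\frac{64B\delta_k}\rho+\frac\varepsilon4\le\frac\varepsilon2+\frac{4096B^2\eta^2p_k^2}\varepsilon+\frac{64B\delta_k}\rho .$$

Using (19), we obtain

$$N\le\frac{20480B^2\eta L\Delta_0}{\varepsilon^2}+\Big(628B^{3/2}+\frac{8B}\eta\Big)\frac{\Delta_0\sqrt H}{\varepsilon^{3/2}}+\frac{23B\sqrt{L\Delta_0}}\varepsilon .$$

For the chosen $\eta$ and $H\varepsilon\le L^2$, the first two terms add up to at most

$$(5120+628+32)B^2\Delta_0L^{1/2}H^{1/4}\varepsilon^{-7/4}.$$

This contradicts (15).

### 4.7 Proof of Theorem 2

Apply Lemma 5 with $l=0$ and $d=D$. Write $K=k+24$, and put

$$V_k=\frac K3\Delta_k-\Phi_k,\qquad Q_k=13824\big(LR^2+HR^{2+\nu}K^{1-\nu}\big).$$

The sequence $Q_k$ is nondecreasing. With $T=K/6=1/\eta_k$, inequality (14) gives

$$V_{k+1}+\tfrac23\Delta_{k+1}\le V_k+Q_k/K^2 .$$

Since $\Phi_{k+1}\ge0$, we have $\Delta_{k+1}\ge3V_{k+1}/(K+1)$. Substitute this and multiply by $(K+1)(K+2)$, which is at most $\frac87K^2$. The result is

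$$(K+2)(K+3)V_{k+1}\le(K+1)(K+2)V_k+\tfrac87Q_k. \tag{22}$$

The initial term satisfies $25\cdot26\,V_0\le2600LD^2\le Q_0$. Summing (22), we get

$$(K+1)(K+2)V_k\le\big(1+\tfrac87k\big)Q_k,\qquad\text{so}\qquad V_k\le\frac{8Q_k}{7K}.$$

Furthermore,

$$\Phi_k\le2R\sqrt{2L\Delta_k}\le\frac K6\Delta_k+\frac{12LR^2}K .$$

Therefore

$$\Delta_k\le\frac{6V_k}K+\frac{72LR^2}{K^2}\le\frac{48Q_k}{7K^2}+\frac{72LR^2}{K^2},$$

which implies (16).

Now let $\nu=1$ and let $u^*$ be the only minimum point. The compact sets $M(u^l)$ decrease to $\{u^*\}$, so their radii $d_l$ about $u^*$ tend to zero. Repeat the argument with $R_l=Bd_l$, summing (22) from $l$. The initial term does not depend on $k$, and hence

$$\limsup_{k\to\infty}k^2\Delta_k\le10^5(L+HR_l)R_l^2 .$$

Letting $l\to\infty$ completes the proof.

### 4.8 Proof of Theorem 3

We first bound the number of steps needed to halve the error. Let $\Delta_l\le\Delta$. Then $M(u^l)$ lies within distance $d=\sqrt{2\Delta/\mu}$ of $u^*$. Suppose that (7) holds on $M(u^l)$ and that

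$$T\ge T_0,\qquad T^{1+\nu}\ge6144B^{2+\nu}Hd^\nu/\mu. \tag{23}$$

Since $R^2=2B^2\Delta/\mu$, each of the last two terms of (14) is at most $\Delta/8$. Also $T_0^2\ge2560B^2\kappa$, so for $k\ge l$

$$\Phi_k\le4B\sqrt\kappa\,\Delta\le0.08\,T\Delta .$$

Add (14) over $k=l,\dots,l+N-1$. By monotonicity,

$$N\Delta_{l+N}\le2.08\,T\Delta+N\Delta/4 .$$

Thus $\Delta_{l+N}\le\Delta/2$ for $N=\lceil9T\rceil\le10T$.

Apply this successively with $\Delta=2^{-j}\Delta_0$, $j=0,1,\dots$

(a) Use $\nu=0$ and $H=2L$. Then $T=T_*$ satisfies (23) for every $j$.

(b) For all large $j$, the function $J$ is of class $C^2$ on the ball of radius $d$ about $u^*$. On that ball (7) holds with $\nu=0$ and $H\le\mu T_0/(6144B^2)$, so $T=T_0$ satisfies (23). For the finitely many other $j$ use (a), and count those steps in $k_0$.

(c) The value $T=T_0+2^{-j\nu/4}T_1$ satisfies (23), because $\nu/(2+2\nu)\ge\nu/4$. Moreover $\sum_{j\ge0}2^{-j\nu/4}\le7/\nu$.

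In each case the error is at most $2^{-j}\Delta_0$ once $k\ge k_0+10T_*j$. This proves (17).

## 5. AN EXAMPLE

The following classical example, going back to Meinardus [16], shows that no choice of $\alpha_k$ and $\beta_k$ improves the orders $1/k^2$ and $\sqrt\kappa$ uniformly in the dimension.

Fix $k\ge1$ and $0<\mu<L$. Let $C$ be the Chebyshev polynomial of degree $k$ transferred to $[\mu,L]$. Let $\lambda_0,\dots,\lambda_k$ be its extremal points, and $\ell_0,\dots,\ell_k$ the Lagrange polynomials of these nodes. The signs of $\ell_i(0)$ alternate, as do the values $C(\lambda_i)=\pm1$. Hence

$$\Lambda:=\sum_i|\ell_i(0)|=|C(0)|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k .$$

On $E^{k+1}$ take $J(u)=\frac12\sum\lambda_iu_i^2$, for which $H=0$. Choose $u^0$ with $\frac12\lambda_i(u_i^0)^2=|\ell_i(0)|$. Then $\Delta_0=\Lambda=\mu D^2/2$.

Every method of the form (1)–(2) gives $u^k_i=P(\lambda_i)u^0_i$ for some polynomial $P$ of degree at most $k$ with $P(0)=1$. By the Cauchy–Schwarz inequality,

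$$1=\Big(\sum_i\ell_i(0)P(\lambda_i)\Big)^2\le\Lambda\,\Delta_k .$$

Consequently

$$\Delta_k\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\Delta_0 .$$

For $\sqrt\kappa=2k+1$ this gives

$$\Delta_k\ge\frac{LD^2}{2e^2(2k+1)^2}.$$

We do not claim that the numerical constants, the dependence on $\theta$ and $H$, or the exponent $1+\nu$ for $\nu<1$ are optimal. The method has not been tested numerically.
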